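# Strongly consistent estimation of Banach-space autoregressions with infinitely many unit roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autocorrelation operator $\rho$ of a first-order autoregressive process in a separable Banach space $B$ is estimated, almost surely in the norm of $\mathcal L(B)$, without stationarity and without a bound on the number of unit roots. It suffices that the resolvent $(I-z\rho)^{-1}$ belong to the Smirnov class of the unit disc, that the innovations have finite variance, and that $\rho$ be identifiable and lie in a known separable set of operators. For sub-Gaussian data, the error probability is eventually below $\exp(-n/Q_n)$, for any sequence $Q_n\to\infty$ chosen in advance. This order cannot be improved. In Hilbert spaces and other 2-smooth spaces, a second estimator is strongly consistent for power-bounded operators. A counterexample shows that spectral radius one alone does not suffice. These results extend the main theorem of Ruiz-Medina and Álvarez-Liébana [21].

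## 1. Introduction

Time series of curves are a central subject of Functional Data Analysis, and their basic linear model is the autoregression $X_t=\rho(X_{t-1})+\varepsilon_t$. The book by Bosq [6] develops its theory in Hilbert spaces and in $\mathcal C[0,1]$. In the Hilbert setting, Hörmann and Kidziński [14] obtained consistency with a data-driven truncation. Caponera and Panaretos [7] and Zhao [25] derived rates for Tikhonov estimators, and Mas and Roche [19] proved minimax bounds for prediction. These estimation results concern stationary processes.

For an abstract Banach space, that is, for ARB(1) processes, Labbas and Mourid [17] proved consistency in the norms associated with Kuelbs' Hilbert space [16]. Ruiz-Medina and Álvarez-Liébana [21, Theorem 1] treated the norm of $\mathcal L(B)$ itself. For the componentwise estimator they state a bound $\mathcal K\exp(-n\eta^2/Q_n)$ on the probability of an error $\eta$, where $Q_n\to\infty$ is determined by the gaps between covariance eigenvalues, and they deduce strong consistency. Their process is bounded and stationary, and their operator is compact, with spectral radius below one.

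Non-stationary models are well understood in finite dimension; see Lai and Wei [18] and Sarkar and Rakhlin [22]. Chang, Hu and Park [9] studied compact operators with unit roots in Hilbert space. Compactness forces the non-stationary part of the process to be finite-dimensional, so it excludes even the functional random walk $\rho=I$. Representation theorems for non-stationary functional autoregressions are given in [3, 13, 15]. We know of no general consistency theorem that allows an unknown, infinite-dimensional non-stationary part.

This paper provides such a theorem in every separable Banach space. The spectrum of $\rho$ on the unit circle may be uncountable, of infinite multiplicity, and attached to the rest of the spectrum. Its location need not be known. The proof uses a scalar filter that removes the non-stationarity while hardly changing white noise. This filter appears only in the analysis and is never estimated. The estimator is not the componentwise one, and it requires no eigenvalue gaps.

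Several ingredients come from earlier work. Prefiltering was used for marginally stable finite-dimensional systems by Simchowitz, Boczar and Recht [23]. Our filter adapts the smooth outer functions of Carleson [8] and Taylor and Williams [24]. The conversion of online forecasts into confidence sets follows [1], and the selection of the first unrefuted hypothesis is in the spirit of [10]. Decreasing weights in least squares were used in [4].

Section 2 fixes notation. Section 3 states the assumptions and lemmas, which are proved in Section 4. Section 5 contains the consistency theorems, Section 6 gives examples and counterexamples, and Section 7 concludes.

## 2. Preliminaries

Let $B\ne\{0\}$ be a real separable Banach space. As in Kuelbs' construction, fix $F_1,F_2,\ldots\in B^\star$ of norm one such that
$$\|x\|=\sup_{m\ge1}|F_m(x)|,\qquad x\in B.\tag{1}$$
The composition of $f\in B^\star$ with $A\in\mathcal L(B)$ is written $fA$. We observe $X_0,\dots,X_n$, where
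$$X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\ge1.\tag{2}$$
Here $\rho\in\mathcal L(B)$, the $\varepsilon_t$ are iid and centred, $\sigma^2=\mathrm E\|\varepsilon_1\|^2<\infty$, and $X_0$ is any random element independent of them. Put $\varepsilon_0=X_0$, and $X_t=\varepsilon_t=0$ for $t<0$. Then (2) holds for all $t\in\mathbb Z$, and $X_t=\sum_{j\ge0}\rho^j\varepsilon_{t-j}$. Let $C_\varepsilon f=\mathrm E\{f(\varepsilon_1)\varepsilon_1\}$.

Only the exponential inequality will require that
$$\mathrm E\exp(\gamma\|X_0\|^2)+\mathrm E\exp(\gamma\|\varepsilon_1\|^2)<\infty\quad\text{for some }\gamma>0.\tag{3}$$

Denote by $\lambda$ the normalized Lebesgue measure on the unit circle $\mathbb T$, and by $P[\beta]$ the Poisson integral of $\beta\in L^1(\lambda)$. A bounded analytic function $q$ on the unit disc is *outer* if $\ln|q|$ is such a Poisson integral. Two classical results will be used.

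**Beurling's theorem** (see [12]). The polynomial multiples of a bounded outer function are dense in the Hardy space $H^2$.

**The Dubins–Savage inequality** [11]. If adapted real variables $d_t$ have conditional means zero and finite conditional variances $v_t$, then, for $a,b>0$,
$$\Pr\Big(\exists n:\ \sum_{t\le n}d_t\ge a+b\sum_{t\le n}v_t\Big)\le\frac1{1+ab}.$$

For $a,b\in\mathbb R^n$, write $\langle a,b\rangle_n=n^{-1}\sum_{t=1}^na_tb_t$ and $|a|_n^2=\langle a,a\rangle_n$. Products of vectors are taken coordinatewise. The positive constants $c,C$ may change from line to line.

## 3. Main assumptions and preliminary results

**Assumption H1.** The vectors $\rho^jC_\varepsilon f$, with $j\ge0$ and $f\in B^\star$, span a dense subspace of $B$.

**Assumption H2.** The operator $\rho$ belongs to a known norm-separable set $\mathcal S\subset\mathcal L(B)$.

**Assumption H3.** The spectral radius of $\rho$ is at most one, and there is $\beta\in L^1(\lambda)$ such that $R(z)=(I-z\rho)^{-1}$, acting on the complexification of $B$, satisfies
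$$\ln\|R(z)\|\le P[\beta](z),\qquad|z|<1.$$

The last assumption says that $R$ belongs to the Smirnov class. Simple sufficient conditions are given in Section 6.

**Remark 1.** Assumption H1 is an identifiability condition. If it fails, some $u\in B^\star\setminus\{0\}$ satisfies $u(\rho^j\varepsilon_1)=0$ a.s. for all $j$. Started from $X_0=0$, the operators $\rho$ and $\rho+u(\cdot)x$ then generate the same process. For a stable stationary process, H1 means that the autocovariance operator is injective on $B^\star$.

Assumption H2 cannot be avoided by estimators with separable range, since all their limits lie in one separable set. It does not require $\rho$ to be compact.

**Remark 2.** Let $\mathcal K_F$ be the closed linear span of the operators $F_m(\cdot)x$, which is separable. In [21], $\rho$ extends continuously to Kuelbs' space $\widetilde H$. By Assumption A3 there, it is also the norm limit of the finite-rank operators $\sum_{j\le k}\langle\rho\,\cdot,\phi_j\rangle_{\widetilde H}\phi_j$. Every functional continuous on $\widetilde H$ lies in the closed span of the $F_m$, so H2 holds with $\mathcal S=\mathcal K_F$. Stability gives H3 with a constant $\beta$, and boundedness gives (3). Our hypotheses therefore include every model of [21, Theorem 1] that satisfies H1.

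The first lemma supplies the filter.

**Lemma 1.** *Under H3, for every $\delta>0$ there is a real sequence $(q_j)_{j\ge0}$ such that, with $\Psi_j=\sum_{i=0}^jq_i\rho^{j-i}$,*
$$q_0=1,\qquad\sum_{j\ge1}q_j^2\le\delta^2,\qquad\sum_{j\ge1}j^2q_j^2<\infty,\qquad\sum_{j\ge0}\|\Psi_j\|<\infty.$$

For such a filter, $\sum|q_j|<\infty$. We set $\Psi_{-1}=0$ and
$$Z_t=\sum_{i\ge0}q_iX_{t-i}=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}.\tag{4}$$
We also write $T$ for the lower triangular $n\times n$ matrix with entries $T_{tt'}=q_{t-t'}$, $t'\le t$.

Fix any sequence $Q_n\ge1$ tending to infinity, and put
$$k=k_n=\lfloor\min(Q_n^{1/2},n^{1/4})\rfloor.$$
A statement depending on $n$ holds *typically* if both of the following are true:

- Almost surely, it holds for all large $n$.
- Whenever (3) is satisfied, it fails with probability at most $\exp(-cn/k_n)$, for some $c>0$ and all large $n$.

Finite conjunctions of typical statements are typical. We write $Y_n\rightsquigarrow Y$ if, for every $\delta>0$, typically $\|Y_n-Y\|\le\delta$.

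**Lemma 2.** *(a) Let $\Gamma$ be a Borel map from $B^{d+1}$ to a separable Banach space, with $\|\Gamma(x_0,\dots,x_d)\|\le C(1+\sum\|x_i\|^2)$. Then*
$$n^{-1}\sum_{t=1}^n\Gamma(\varepsilon_t,\dots,\varepsilon_{t-d})\rightsquigarrow\mathrm E\,\Gamma(\varepsilon_{d+1},\dots,\varepsilon_1).$$
*Adding or deleting finitely many initial terms has no effect. In particular, $E_n:=n^{-1}\sum_{t=0}^n\|\varepsilon_t\|^2\rightsquigarrow\sigma^2$.*

*(b) Let $(b_i)_{i\ge0}$ lie in $B^\star$, and $(D_l)_{l\ge0}$ in $\mathcal L(B)$ or in $B^\star$, both with summable norms. Then*
$$n^{-1}\sum_{t=1}^n\Big\{\sum_ib_i(\varepsilon_{t-i})\Big\}\sum_lD_l\varepsilon_{t-l}\rightsquigarrow\sum_iD_iC_\varepsilon b_i.$$

Next consider a ridge regression on the whole past. Define
$$\Phi_t=\big(2^{-l}j^{-1}F_l(X_{t-j})\big)_{l,j\ge1}\in\ell^2,\qquad K=\big(k^{-1}\langle\Phi_t,\Phi_{t'}\rangle\big)_{1\le t,t'\le n}.$$
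Let $K_t$ be the leading $t\times t$ block of $K$. With the empty determinant equal to one, put
$$\omega_t=\frac{\det(I+K_{t-1})}{\det(I+K_t)}\in(0,1],\qquad S_{n,m}=\min_{\theta\in\ell^2}\Big[\sum_{t=1}^n\{F_m(X_t)-\langle\theta,\Phi_t\rangle\}^2+k\|\theta\|^2\Big].\tag{5}$$
These quantities are observable. The next two lemmas show that $S_{n,m}$ gives an asymptotically exact upper bound for the weighted sum of squared innovations.

**Lemma 3.** *For any $\rho\in\mathcal L(B)$, typically*
$$\sum_{t=1}^n\omega_tF_m(\varepsilon_t)^2\le S_{n,m}+n/k\quad\text{for all }m\le k.$$

**Lemma 4.** *Assume H3.*

*(a) For each $l\ge0$, $n^{-1}\sum_{t=1}^n(1-\omega_t)\|\varepsilon_{t-l}\|^2\rightsquigarrow0$.*

*(b) For each $m$ and $\delta>0$, typically $S_{n,m}/n\le\mathrm EF_m(\varepsilon_1)^2+\delta$.*

The last lemma replaces the convergence of empirical covariance operators, which fails in the presence of unit roots. Put $x_{0,f}=0$, and $x_{l,f}=\rho^{l-1}C_\varepsilon f$ for $l\ge1$.

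**Lemma 5.** *Assume H3, and fix $f\in B^\star$, $l\ge0$ and $M,\delta>0$. Typically, every $u\in B^\star$ with $\|u\|\le M$ and $n^{-1}\sum_{t=1}^nu(X_{t-1})^2\le M^2$ satisfies*
$$\Big|n^{-1}\sum_{t=1}^n\omega_tf(\varepsilon_{t-l})u(X_{t-1})-u(x_{l,f})\Big|\le\delta.$$

## 4. Proofs of the lemmas

### 4.1. Proof of Lemma 1

For $|z|\le1$, define
$$w(z)=\min\Big\{1,\inf_{\|x\|=1}\|x-z\rho x\|\Big\},\qquad s(z)=-\ln w(z),$$
where $x$ ranges over the complexification. The function $w$ is Lipschitz with constant $L=\max(1,\|\rho\|)$, and $w(\bar z)=w(z)$. In the open disc, $\|R\|\le1/w$, and $s=\ln^+\|R\|$ is subharmonic.

By H3, $0\le s\le P[|\beta|]$, so the functions $\zeta\mapsto s(r\zeta)$, $r<1$, are uniformly integrable on $\mathbb T$. As $r\to1$ they converge to $s|_{\mathbb T}$ pointwise, hence in $L^1$. Thus $s|_{\mathbb T}$ is integrable, and $w>0$ a.e. on $\mathbb T$. Letting $r\to1$ in $s(rz)\le P[s(r\,\cdot)](z)$ gives
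$$s(z)\le P[s|_{\mathbb T}](z),\qquad|z|<1.\tag{6}$$

Push each $\zeta\in\mathbb T$ outwards to $\zeta^*=\{1+w(\zeta)\}\zeta$, and set
$$\Theta(z)=\int_{\mathbb T}\{1+s(\zeta)\}\frac{\zeta^*+z}{\zeta^*-z}\,d\lambda(\zeta).$$
This function is analytic in the disc and has real Taylor coefficients. Since $|\zeta^*-z|\ge\max\{w(\zeta),|\zeta-z|\}$, the Lipschitz property gives $w(z)\le(1+L)|\zeta^*-z|$. Hence
$$|\Theta'|\le Cw^{-2},\qquad|\Theta''|\le Cw^{-3}.\tag{7}$$

By Tonelli's theorem, $\operatorname{Re}\Theta=P[\varphi]$, where
$$\varphi(\xi)=\int_{\mathbb T}\{1+s(\zeta)\}\frac{|\zeta^*|^2-1}{|\zeta^*-\xi|^2}\,d\lambda(\zeta),\qquad\int\varphi\,d\lambda=\int(1+s)\,d\lambda<\infty.$$
Let $\xi\in\mathbb T$ with $w(\xi)>0$. The arc $|\zeta-\xi|\le w(\xi)/(2L)$ has measure at least $w(\xi)/(2\pi L)$. On this arc,
$$\tfrac12w(\xi)\le w(\zeta)\le\tfrac32w(\xi),\qquad|\zeta^*-\xi|\le2w(\xi),\qquad1+s(\zeta)\ge s(\xi).$$
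The kernel defining $\varphi$ is therefore at least $1/\{4w(\xi)\}$ there, and $\varphi(\xi)\ge s(\xi)/(8\pi L)$. By (6), $\operatorname{Re}\Theta\ge s/(8\pi L)$ throughout the disc.

The function $q^\circ=\exp(-40\pi L\,\Theta)$ is thus outer, with $|q^\circ|\le w^5$. From (7),
$$|(q^\circ)'|\le Cw^3,\qquad|(q^\circ)''|\le Cw.$$
Since $R'=\rho R^2$ and $R''=2\rho^2R^3$, the second derivative of $q^\circ R$ is also bounded. By Cauchy's estimates, the Taylor coefficients of $q^\circ$ and of $q^\circ R$ have norm $O(j^{-2})$. Multiplication by a polynomial preserves this property.

By Beurling's theorem, there are polynomials $p_N$ with $p_Nq^\circ\to1$ in $H^2$. We may take their coefficients real. For large $N$, the coefficients of $q=p_Nq^\circ/(p_Nq^\circ)(0)$ have all the required properties, because $q(z)R(z)=\sum_j\Psi_jz^j$. ∎

### 4.2. Proof of Lemma 2

(a) Each fixed term is finite and, under (3), has an exponential moment. It is therefore negligible after division by $n$. The terms with $t>d$ split into $d+1$ iid sequences.

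For one such sequence $(Y_t)$, let $Y_t'$ be a fixed finitely valued function of $Y_t$ with $\mathrm E\|Y_t-Y_t'\|<\delta$. Apply the scalar strong law, and under (3) Chernoff's bound, to $\|Y_t-Y_t'\|$ and to the indicators of the values of $Y'_t$. The average of the $Y_t$ is then typically within $4\delta$ of its mean.

(b) Expand the left side as a double series. By (a), the term $(i,l)$ converges, in the sense of $\rightsquigarrow$, to $\mathbf 1_{i=l}D_iC_\varepsilon b_i$. By the Cauchy–Schwarz inequality, its norm is at most $\|b_i\|\|D_l\|E_n$. Truncating the series proves the claim. ∎

### 4.3. Proof of Lemma 3

Fix $m$, and put $y_t=F_m(X_t)$ and $e_t=F_m(\varepsilon_t)$. The minimum in (5) equals $y^\top(I+K)^{-1}y$. The Cholesky factorization reads
$$I+K=G\operatorname{diag}(1/\omega_t)G^\top,$$
with $G$ unit lower triangular. Writing $(G^{-1}y)_t=y_t-\hat y_t$, we obtain the known identity (see [26])
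$$S_{n,m}=\sum_{t=1}^n\omega_t(y_t-\hat y_t)^2.$$
Both $\omega_t$ and $\hat y_t$ are functions of $K_t,y_1,\dots,y_{t-1}$, hence of $X_0,\dots,X_{t-1}$. For a given value of $k$, they do not depend on $n$.

Let $b_t=F_m(\rho X_{t-1})-\hat y_t$ and $c_t=\omega_tb_t$. Since $\omega_t\le1$,
$$S_{n,m}-\sum_{t\le n}\omega_te_t^2=\sum_{t\le n}\omega_t(b_t^2+2b_te_t)\ge\sum_{t\le n}(c_t^2+2c_te_t)=:\Delta_n.$$
The Dubins–Savage inequality, with $d_t=-2c_te_t$, $a=k^3$ and $b=1/(4\sigma^2)$, gives, for each fixed $k$,
$$\Pr\big(\inf_n\Delta_n<-k^3\big)\le4\sigma^2k^{-3}.$$
These bounds are summable over the pairs $(k,m)$ with $m\le k$. As $k_n\to\infty$ and $k_n^3\le n/k_n$, the Borel–Cantelli lemma proves the almost sure assertion.

Under (3), there is $\kappa>0$ with $\mathrm E\exp(\tau e_t)\le\exp(\kappa\tau^2)$ for all $m$ and all real $\tau$. For fixed $k$, $\exp\{-\Delta_n/(4\kappa)\}$ is then a supermartingale. The failure probability is at most $k\exp\{-n/(4\kappa k)\}$, which has the required form. ∎

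### 4.4. Proof of Lemma 4

(a) Take the filter of Lemma 1. Since $\Phi_t=0$ for $t\le0$,
$$\sum_{t'=1}^tq_{t-t'}\Phi_{t'}=\big(2^{-l}j^{-1}F_l(Z_{t-j})\big)_{l,j\ge1}.$$
Using $\sum_{l,j\ge1}4^{-l}j^{-2}<1$, and Young's inequality in (4), we get
$$k\operatorname{tr}(TKT^\top)\le\sum_{t=0}^{n-1}\|Z_t\|^2\le nE_n\Big(\sum_j\|\Psi_j\|\Big)^2.$$
Moreover, $\det T=1$ and $\operatorname{tr}(TT^\top)\le n(1+\delta^2)$. Every positive definite $n\times n$ matrix $A$ satisfies $\ln\det A\le\operatorname{tr}A-n$. Therefore
$$\sum_{t\le n}(1-\omega_t)\le\sum_{t\le n}\ln\frac1{\omega_t}=\ln\det\{T(I+K)T^\top\}\le n\delta^2+\frac{nE_n}k\Big(\sum_j\|\Psi_j\|\Big)^2.$$
As $\delta$ is arbitrary and $k\to\infty$, we have $n^{-1}\sum(1-\omega_t)\rightsquigarrow0$. Finally,
$$(1-\omega_t)\|\varepsilon_{t-l}\|^2\le N^2(1-\omega_t)+\|\varepsilon_{t-l}\|^2\mathbf 1_{\|\varepsilon_{t-l}\|>N}.$$
Average over $t$, apply Lemma 2(a), and take $N$ large.

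(b) Take the same filter and a finite combination $h=\sum_l\alpha_lF_l$. The vector
$$\theta_{l,j}=2^lj\,(\alpha_lq_{j-1}-\mathbf 1_{l=m}q_j)$$
lies in $\ell^2$, because $\sum j^2q_j^2<\infty$. Since $\Psi_j=q_jI+\rho\Psi_{j-1}$,
$$F_m(X_t)-\langle\theta,\Phi_t\rangle=F_m(Z_t)-h(Z_{t-1})=\sum_{j\ge0}b_j(\varepsilon_{t-j}),$$
where $b_j=q_jF_m+(F_m\rho-h)\Psi_{j-1}$. By Lemma 2(b) and $k/n\to0$, typically
$$S_{n,m}/n\le\sum_j\mathrm E\,b_j(\varepsilon_1)^2+\delta.$$

By (1) and the bipolar theorem, the absolutely convex hull of the $F_l$ is weak-star dense in the unit ball of $B^\star$, and this ball is weak-star metrizable. We can thus let $h\to F_m\rho$ pointwise along a bounded sequence. By dominated convergence, $\sum_j\mathrm E\,b_j(\varepsilon_1)^2$ tends to
$$\sum_jq_j^2\,\mathrm EF_m(\varepsilon_1)^2\le(1+\delta^2)\,\mathrm EF_m(\varepsilon_1)^2.$$
Since $\delta$ is arbitrary, (b) follows. ∎

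### 4.5. Proof of Lemma 5

For $1\le t\le n$, put $\zeta_t=f(\varepsilon_{t-l})$ and $v_t=u(X_{t-1})$. Take the filter of Lemma 1 with parameter $\delta'$, and write
$$\langle\omega\zeta,v\rangle_n=\langle\zeta,Tv\rangle_n-\langle(T-I)^\top\zeta,v\rangle_n-\langle(1-\omega)\zeta,v\rangle_n.\tag{8}$$

Since $(Tv)_t=u(Z_{t-1})$, the first term is the value of $u$ at $n^{-1}\sum_tf(\varepsilon_{t-l})Z_{t-1}$. By Lemma 2(b),
$$n^{-1}\sum_{t=1}^nf(\varepsilon_{t-l})Z_{t-1}\rightsquigarrow\Psi_{l-1}C_\varepsilon f.$$
This limit lies within $\delta'\|C_\varepsilon f\|\sum_{0\le i<l}\|\rho^i\|$ of $x_{l,f}$.

For the second term, extend $\zeta$ by zero outside $\{1,\dots,n\}$, and let $\gamma_n(i)=n^{-1}\sum_t\zeta_t\zeta_{t-i}$. Then
$$|(T-I)^\top\zeta|_n^2\le\frac1n\sum_{t\in\mathbb Z}\Big(\sum_{i\ge1}q_i\zeta_{t+i}\Big)^2=\sum_{i,j\ge1}q_iq_j\gamma_n(i-j).$$
Here $|\gamma_n(i)|\le\gamma_n(0)$, $\gamma_n(i)\rightsquigarrow\mathbf 1_{i=0}\mathrm Ef(\varepsilon_1)^2$, and $\sum|q_i|<\infty$. The right side therefore converges, in the sense of $\rightsquigarrow$, to a limit at most $(\delta'\sigma\|f\|)^2$. So the second term of (8) is typically at most $M\delta'(\sigma\|f\|+1)$ in modulus.

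The third term is at most $M|(1-\omega)\zeta|_n$ in modulus, and this bound tends to zero by Lemma 4(a). All three bounds are uniform in $u$. Taking $\delta'$ small completes the proof. ∎

## 5. ARB(1) estimation and prediction: Strong consistency without stationarity

Let $A_1,A_2,\ldots$ list a countable dense subset of $\mathcal S$, each element appearing infinitely often. For $g\in B^\star$, consider the residuals $r_t=F_m(X_t)-g(X_{t-1})$. Let $\mathcal G_{n,m,j}$ be the set of all $g$ such that
$$\sum_{t=1}^nr_t^2\le jn,\qquad\sum_{t=1}^n\omega_tr_t^2\le S_{n,m}+n/k.\tag{9}$$
These are the candidates for $F_m\rho$. The estimator is defined in two steps.

1. For $1\le i\le n$, let $J(n,i)$ be the least $j\le n$ such that, for every $m\le k$, some $g\in\mathcal G_{n,m,j}$ satisfies $\|g-F_mA_j\|\le2^{-i}$. If there is no such $j$, put $J(n,i)=1$. Set $\rho_{n,i}=A_{J(n,i)}$.
2. Let $i_n$ be the largest $i\le n$ such that $\|\rho_{n,l+1}-\rho_{n,l}\|\le2^{1-l}$ for all $1\le l<i$. Set $\widehat\rho_n=\rho_{n,i_n}$.

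The constraints (9) are jointly closed in the data and in $g$, when $g$ ranges over a weak-star compact ball. Each condition in Step 1 thus defines a closed subset of $B^{n+1}$, and $\widehat\rho_n$ is Borel measurable. It depends only on the data, $(F_m)$, $(A_j)$ and $(Q_n)$.

**Theorem 1.** *Let $B$ be any real separable Banach space. Under H1–H3,*
$$\|\widehat\rho_n-\rho\|_{\mathcal L(B)}\to0\quad\text{a.s.}$$
*If (3) also holds, then for every $\eta>0$ there is $n_0$ such that*
$$\Pr\big(\|\widehat\rho_n-\rho\|_{\mathcal L(B)}\ge\eta\big)\le\exp(-n/Q_n),\qquad n\ge n_0.$$

*Proof.* We first establish two properties.

- **(I)** For each $j>\sigma^2$, typically $F_m\rho\in\mathcal G_{n,m,j}$ for all $m\le k$.
- **(II)** For fixed $m$, $j$, $M$, $\delta>0$ and $x\in B$, typically every $g\in\mathcal G_{n,m,j}$ with $\|g\|\le M$ satisfies $|(F_m\rho-g)(x)|\le\delta$.

Property (I) follows from $E_n\rightsquigarrow\sigma^2$ and Lemma 3.

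For (II), put $u=F_m\rho-g$, $v_t=u(X_{t-1})$ and $e_t=F_m(\varepsilon_t)$, so that $r=e+v$. We have $\|u\|\le M+\|\rho\|$. By the first constraint in (9), typically $|v|_n\le\sqrt j+\sigma+1$. Lemma 5 thus applies to all these $u$ simultaneously. The second constraint gives
$$\langle\omega v,v\rangle_n\le S_{n,m}/n+1/k-\langle\omega e,e\rangle_n-2\langle\omega e,v\rangle_n.$$
By Lemmas 2(a) and 4(a), $\langle\omega e,e\rangle_n\rightsquigarrow\mathrm EF_m(\varepsilon_1)^2$. Combine this with Lemma 4(b), and with Lemma 5 for $l=0$. For every $\delta'>0$, we obtain that typically $\langle\omega v,v\rangle_n\le\delta'^2$ for all such $g$.

Now fix $f\in B^\star$ and $l\ge1$. Lemma 5 and the Cauchy–Schwarz inequality yield, typically and uniformly in $g$,
$$|u(\rho^{l-1}C_\varepsilon f)|\le\delta'+\delta'(\sigma\|f\|+1).$$
By H1, $x$ can be approximated by finite linear combinations of these vectors. Since $\|u\|$ is bounded, (II) follows.

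Fix $i$, and choose $j_i>\sigma^2$ with $\|A_{j_i}-\rho\|\le2^{-i}$. By (I), the index $j_i$ typically meets the condition of Step 1. Consider $j<j_i$ with $\|A_j-\rho\|>2^{-i}$. By (1), there are $m$, a unit vector $x$ and $\delta>0$ with
$$|F_m((\rho-A_j)x)|>2^{-i}+\delta.$$
Every $g$ within $2^{-i}$ of $F_mA_j$ then satisfies $|(F_m\rho-g)(x)|>\delta$. By (II), and since $k_n\ge m$ for large $n$, the index $j$ typically fails the condition of Step 1. There are finitely many such $j$, so typically $\|\rho_{n,i}-\rho\|\le2^{-i}$.

If this bound holds for all $i\le N$, where $N\le n$, then $i_n\ge N$ and
$$\|\widehat\rho_n-\rho\|\le2^{-N}+\sum_{l\ge N}2^{1-l}=5\cdot2^{-N}.$$
Hence, for each $\eta>0$, typically $\|\widehat\rho_n-\rho\|<\eta$. Both assertions follow, because $cn/k_n\ge n/k_n^2\ge n/Q_n$ for large $n$. ∎

**Corollary 1.** *Under H1–H3, $\|\widehat\rho_n(X_n)-\rho(X_n)\|=o(\|X_n\|)$ a.s. The prediction error tends to zero in probability if $X$ is stationary, and almost surely if $\sup_n\|X_n\|<\infty$ a.s.*

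This is immediate from Theorem 1, since the error is at most $\|\widehat\rho_n-\rho\|\,\|X_n\|$.

Under H3, the spectrum meets $\mathbb T$ in a null set. This restriction can be removed for power-bounded operators when $B$ has *martingale type 2*, that is, when
$$\mathrm E\Big\|\sum_td_t\Big\|^2\le C\sum_t\mathrm E\|d_t\|^2$$
for all $B$-valued martingale differences. These are the spaces with an equivalent 2-smooth norm [20]. They include Hilbert spaces, and the spaces $L^p$ and $B^s_{p,q}$ with $2\le p,q<\infty$.

Put $W_n=\sum_{t\le n}1/t$. Define $\check\rho_n$ by Steps 1 and 2, now with $k=\lfloor W_n^{1/4}\rfloor$ and with (9) replaced by
$$\Big\|\sum_{t=1}^nt^{-1}r_tX_{t-1}\Big\|\le W_n^{3/4}.\tag{10}$$

In a Hilbert space there is also a closed-form estimator. Write $(y\otimes x)z=\langle x,z\rangle y$, $V_n=\sum_{t=1}^nt^{-1}X_{t-1}\otimes X_{t-1}$ and $\alpha_n=W_n^{7/8}$. For any fixed $A\in\mathcal L(B)$, let
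$$\bar\rho_n=A+\Big\{\sum_{t=1}^nt^{-1}(X_t-AX_{t-1})\otimes X_{t-1}\Big\}(V_n+\alpha_nI)^{-1}.$$

**Theorem 2.** *Assume H1 and $\sup_j\|\rho^j\|<\infty$.*

*(a) If $B$ has martingale type 2 and H2 holds, then $\|\check\rho_n-\rho\|_{\mathcal L(B)}\to0$ a.s.*

*(b) If $B$ is a Hilbert space, then almost surely $\bar\rho_nx\to\rho x$ for all $x\in B$. The convergence holds in operator norm when $\rho-A$ is compact.*

*Proof.* By conditioning, we may take $X_0$ deterministic. Martingale type 2 gives $\mathrm E\|X_t\|^2\le C(t+1)$. For $f\in B^\star$ and $l\ge0$, the martingale
$$N_n(f,l)=\sum_{t=l+1}^nt^{-1}f(\varepsilon_{t-l})X_{t-l-1}$$
therefore satisfies $\mathrm E\|N_n(f,l)\|^2\le C\|f\|^2W_n$.

Consider the block of $n$ with $2^i\le W_n<2^{i+1}$. By Doob's inequality, the probability that $\|N_n(f,l)\|>W_n^{3/4}$ somewhere on this block is at most $C\|f\|^22^{-i/2}$. This remains summable after multiplication by $2^{(i+1)/4}$, which bounds $k$ on the block. Hence, almost surely,
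$$\max_{m\le k}\|N_n(F_m,0)\|\le W_n^{3/4}\quad\text{for all large }n.\tag{11}$$
Likewise, $N_n(f,l)/W_n\to0$ a.s. for each fixed $(f,l)$.

For $l\ge1$, we have $X_{t-1}=\sum_{i=1}^l\rho^{i-1}\varepsilon_{t-i}+\rho^lX_{t-l-1}$. Convergence of arithmetic means implies convergence of logarithmic means. Lemma 2(a) thus gives, almost surely,
$$\frac1{W_n}\sum_{t=1}^n\frac{f(\varepsilon_{t-l})X_{t-1}}t\to x_{l,f},\qquad\frac1{W_n}\sum_{t=1}^n\frac{f(\varepsilon_{t-l})^2}t\to\mathrm Ef(\varepsilon_1)^2.$$
By H1, countably many $x_{l,f}$ span a dense subspace. The Cauchy–Schwarz inequality then shows that, almost surely, every bounded sequence $(u_n)$ in $B^\star$ satisfies
$$\sum_{t=1}^nt^{-1}u_n(X_{t-1})^2=o(W_n)\quad\Longrightarrow\quad u_n(x)\to0\text{ for all }x\in B.\tag{12}$$

(a) The almost sure version of (I) is (11). If $g$ satisfies (10) and $u=F_m\rho-g$, then for large $n$,
$$\Big\|\sum_{t=1}^nt^{-1}u(X_{t-1})X_{t-1}\Big\|\le2W_n^{3/4}.$$
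Applying $u$ and using (12) gives the almost sure version of (II). The selection argument in the proof of Theorem 1 now applies unchanged.

(b) Put $N_n=\sum_{t=1}^nt^{-1}\varepsilon_t\otimes X_{t-1}$ and $U_n=\alpha_n(V_n+\alpha_nI)^{-1}$. Then
$$\bar\rho_n-\rho=N_n(V_n+\alpha_nI)^{-1}+(A-\rho)U_n.$$
The martingale argument above, in the Hilbert–Schmidt norm, gives $\|N_n\|\le W_n^{3/4}$ for large $n$. So the first term tends to zero in norm.

For each $x$, we have $\|U_nx\|\le\|x\|$ and $\langle V_nU_nx,U_nx\rangle\le\alpha_n\|x\|^2=o(W_n)$. By (12),
$$\|U_nx\|^2\le\langle U_nx,x\rangle\to0.$$
This proves pointwise convergence. If $A-\rho$ is compact, then $\|(A-\rho)U_n\|=\|U_n(A-\rho)^*\|\to0$. ∎

## 6. Examples and counterexamples

### 6.1. Operators covered by the theorems

Let $\rho$ have spectral radius at most one. By subharmonicity, H3 holds whenever $\beta(\zeta)=\sup_{r<1}\ln^+\|R(r\zeta)\|$ is integrable. For a closed set $\Lambda\subset\mathbb T$, we have $\operatorname{dist}(r\zeta,\Lambda)\ge\operatorname{dist}(\zeta,\Lambda)/2$. It therefore suffices that, for some such $\Lambda$ and some $N$,
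$$\|R(z)\|\le C\operatorname{dist}(z,\Lambda)^{-N},\qquad\int\ln\operatorname{dist}(\zeta,\Lambda)\,d\lambda(\zeta)>-\infty.\tag{13}$$
The integral condition holds for finite sets and for the middle-thirds Cantor set.

*Integrated and seasonal processes.* Condition (13) holds if the spectrum on $\mathbb T$ consists of finitely many poles of the resolvent. Their orders, and the dimensions of their spectral subspaces, are arbitrary. This includes $\rho=I$.

*Unit roots inside a continuous spectrum.* On $\mathcal C[0,1]$, let $\rho x=ax$, where $a:[0,1]\to[-1,1]$ is an unknown continuous function. Then (13) holds with $\Lambda=\{-1,1\}$ and $N=1$. One may take for $\mathcal S$ all sums of a continuous multiplier and an integral operator with continuous kernel. For $a(s)=s$, the unit root is not isolated in the spectrum.

*Wavelets in Besov spaces.* Let $B$ be the closed span of the wavelets in $B^0_{\infty,\infty}[0,1]$, with the sequence norm used in [21], and let the $F_m$ be the coefficient functionals. Suppose $\rho$ is diagonal, with entries in $[-1,1]$ tending to one. Then (13) holds as before, and $\rho\in\mathbb RI+\mathcal K_F$. With this choice of $\mathcal S$, one estimator covers both these models and the stable ones in $\mathcal K_F$.

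*Transport.* A nontrivial translation on $L^p(\mathbb R)$, $2\le p<\infty$, has all of $\mathbb T$ as its spectrum. It violates H3, but Theorem 2 applies under H1 and H2.

### 6.2. Spectral radius one is not enough

**Proposition 1.** *For every $a>1$, there are a Hilbert space, a bounded innovation law, and a family of rank-one perturbations of a fixed operator with the following properties. Each member satisfies H1 and H2, and $\|\rho^j\|=O(j^a)$. With $X_0=0$, one matrix entry of $\rho$ has no estimator that is consistent in probability throughout the family.*

*Proof.* Let $(\phi_j)_{j\ge0}$ be the standard basis of $\ell^2$, and define
$$D\phi_j=\Big(\frac{j+2}{j+1}\Big)^a\phi_{j+1}.$$
Then $D^j\phi_0=(j+1)^a\phi_j$ and $\|D^j\|=(j+1)^a$. On $\ell^2\oplus\ell^2\oplus\mathbb R$, for $g\in\ell^2\oplus\ell^2$, put
$$\rho_g(x,x',y)=\big(Dx,Dx',\langle g,(x,x')\rangle\big),\qquad\varepsilon_t=(\xi_t\phi_0,\xi_t'\phi_0,\xi_t''),$$
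where all the $\xi$'s are independent symmetric signs. The family is separable, and $\|\rho_g^j\|=O(j^a)$. The span in H1 contains $(0,0,1)$, and hence all $(\phi_j,0,0)$ and $(0,\phi_j,0)$.

Consider the random vector
$$u=\Big(\sum_{j\ge0}(j+1)^{-a}\xi'_{j+1}\phi_j,\ -\sum_{j\ge0}(j+1)^{-a}\xi_{j+1}\phi_j\Big).$$
Its inner product with the first two components of $X_t$ is
$$\sum_{j=0}^{t-1}(\xi'_{j+1}\xi_{t-j}-\xi_{j+1}\xi'_{t-j})=0.$$
Thus $\rho_g$ and $\rho_{g+u}$ produce the same trajectory from these innovations.

Draw $g$ independently of the innovations, with independent $N(0,(j+1)^{-a})$ coordinates in both copies of $\ell^2$. The squared Cameron–Martin norm of $u$ is $2\sum_j(j+1)^{-a}<\infty$. Translation by such a vector preserves the null sets of a Gaussian law [5]. Conditioning on the innovations, we find that $(g+u,\varepsilon)$ and $(g,\varepsilon)$ have equivalent laws.

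Suppose that $T_n\to g_0:=\langle g,(\phi_0,0)\rangle$ in probability for every fixed $g$. This convergence then holds under the joint law, and hence under the equivalent law. Since the trajectories coincide, $T_n$ converges in probability both to $g_0$ and to $g_0+\xi_1'$. This is impossible. ∎

### 6.3. The sequence $Q_n$ cannot be bounded

**Proposition 2.** *Let $B$ be infinite-dimensional, $X_0=0$, and $\varepsilon_1$ centred Gaussian with $C_\varepsilon$ injective. Suppose that $\rho_n$ is consistent in probability, in operator norm, at every nilpotent rank-one element of $\mathcal K_F$. Then, under $\rho=0$,*
$$n^{-1}\ln\Pr(\|\rho_n\|\ge1/2)\to0.$$

*Proof.* We use Bahadur's change of measure [2]. Choose $f$ such that $x=C_\varepsilon f$ has norm one. For each finite-dimensional subspace $E\ni x$, there is a unit functional $h$ in the span of the $F_m$ that vanishes on $E$. Since $|h(\varepsilon_1)|\le\operatorname{dist}(\varepsilon_1,E)$, enlarging $E$ makes
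$$\kappa=\tfrac12\,\mathrm Eh(\varepsilon_1)^2\,\mathrm Ef(\varepsilon_1)^2$$
arbitrarily small.

The operator $\rho'=h(\cdot)x$ is nilpotent and has norm one. Under its law $\Pr'$, we have $h(X_t)=h(\varepsilon_t)$. By the Cameron–Martin formula and the chain rule, the Kullback–Leibler divergence of the sample law under $\rho'$ from that under $0$ is at most $n\kappa$.

The event $\Omega_n=\{\|\rho_n\|\ge1/2\}$ satisfies $\Pr'(\Omega_n)\to1$. The data-processing inequality gives
$${\Pr}'(\Omega_n)\ln\{1/\Pr(\Omega_n)\}\le n\kappa+\ln2.$$
Divide by $n$, let $n\to\infty$, and then let $\kappa\to0$. ∎

All the models in this proof satisfy H1–H3 and (3). No estimator can therefore achieve the bound of Theorem 1 with $Q_n$ bounded.

## 7. Final comments

Theorem 1 retains the conclusions of [21], namely strong consistency in $\mathcal L(B)$ and an exponential bound at each fixed precision. It needs no stationarity, compactness, boundedness, eigenvalue separation or embedding of a reproducing kernel Hilbert space. The threshold $n_0$ depends on $\eta$ and on the law of the process, and no rate for $\|\widehat\rho_n-\rho\|$ is claimed. The estimator solves finitely many convex feasibility problems, but it is not designed for numerical efficiency. With unit roots, Corollary 1 controls only the relative prediction error.

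Proposition 1 shows that some restriction beyond the spectral radius is needed, but not that H3 is the weakest one. Two cases are not settled here: power-bounded operators in arbitrary Banach spaces, and Hilbert-space operators with $\|\rho^j\|=O(j^a)$, $0<a\le1$, that violate H3.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Online-to-confidence-set conversions and application to sparse stochastic bandits, AISTATS (2012).

[2] R.R. Bahadur, On the asymptotic efficiency of tests and estimates, Sankhyā 22 (1960).

[3] B.K. Beare, W.-K. Seo, Representation of I(1) and I(2) autoregressive Hilbertian processes, arXiv:1701.08149.

[4] B. Bercu, M. Duflo, Moindres carrés pondérés et poursuite, Ann. Inst. H. Poincaré Probab. Statist. 28 (1992).

[5] V.I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.

[6] D. Bosq, Linear Processes in Function Spaces, Springer, 2000.

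[7] A. Caponera, V.M. Panaretos, On the rate of convergence for the autocorrelation operator in functional autoregression, arXiv:2202.09287.

[8] L. Carleson, Sets of uniqueness for functions regular in the unit circle, Acta Math. 87 (1952).

[9] Y. Chang, B. Hu, J.Y. Park, On the error correction model for functional time series with unit roots, working paper, 2016.

[10] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994).

[11] L.E. Dubins, L.J. Savage, A Tchebycheff-like inequality for stochastic processes, Proc. Natl. Acad. Sci. USA 53 (1965).

[12] P.L. Duren, Theory of $H^p$ Spaces, Academic Press, 1970.

[13] M. Franchi, P. Paruolo, Cointegration in functional autoregressive processes, arXiv:1712.07522.

[14] S. Hörmann, Ł. Kidziński, A note on estimation in Hilbertian linear models, arXiv:1208.2895.

[15] P. Howlett, B.K. Beare, The natural components of an autoregressive time series on Banach space, arXiv:2609.17960.

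[16] J. Kuelbs, Gaussian measures on a Banach space, J. Funct. Anal. 5 (1970).

[17] A. Labbas, T. Mourid, Estimation et prévision d'un processus autorégressif Banach, C. R. Math. Acad. Sci. Paris 335 (2002).

[18] T.L. Lai, C.Z. Wei, Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters, J. Multivariate Anal. 13 (1983).

[19] A. Mas, A. Roche, Minimax prediction in the functional autoregressive model, arXiv:2607.04823.

[20] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975).

[21] M.D. Ruiz-Medina, J. Álvarez-Liébana, Strongly consistent autoregressive predictors in abstract Banach spaces, J. Multivariate Anal. 170 (2019) 186–201; arXiv:1808.01659.

[22] T. Sarkar, A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, arXiv:1812.01251.

[23] M. Simchowitz, R. Boczar, B. Recht, Learning linear dynamical systems with semi-parametric least squares, arXiv:1902.00768.

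[24] B.A. Taylor, D.L. Williams, Ideals in rings of analytic functions with smooth boundary values, Canad. J. Math. 22 (1970).

[25] Y. Zhao, Functional autoregression without truncation: A continuous-regularization approach, arXiv:2604.25205.

[26] F. Zhdanov, Y. Kalnishkan, An identity for kernel ridge regression, Theoret. Comput. Sci. 473 (2013).
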